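\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TLE}{\operatorname{TLE}}
\newcommand{\WOA}{\mathrm{WOA}}
\newcommand{\RL}{\mathcal M^{\mathrm{RL}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf 1}

\title{Exact Conditions for Revenue Optimality of the War of Attrition among Payment-Ordered Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independent private values, the silent war of attrition maximizes losers' exposure to shill bids among auctions in which a loser's fee is a nondecreasing function of her own bid and the winner pays at least as much as each loser. This paper asks when it also maximizes revenue once signals are affiliated. Bidders are symmetric and risk neutral, the highest signal wins, payments are nonnegative, and the model is smooth and satisfies a strict form of the Krishna--Morgan equilibrium condition. For any number of bidders, one hazard-rate inequality is necessary and sufficient. With two bidders, it says that the Clayton--Oakes cross-ratio is nonincreasing along the diagonal. If the two signals have a positive continuous density on a closed square, the war of attrition either maximizes both revenue and exposure in the class or is beaten by an auction with more revenue and less exposure. Both cases occur. With two bidders and ordered payments that may depend on both bids, it is optimal exactly when the signals have the bivariate lack-of-memory property after a common change of scale. A third exact two-bidder condition covers payments that are monotone in a bidder's own bid.
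\end{abstract}

\section{Introduction}

An auction that charges losers gives its operator a reason to make bidders lose. Prompted by cases involving penny auctions, \citet{Odahara2026} measures this hazard by \emph{targeted-loss exposure}, the expected payment of a bidder whose defeat has been arranged through a very high rival report. That paper studies rules that are \emph{payment ordered}, so that no loser pays more than the winner, and \emph{rank local}, so that a loser's fee is a nondecreasing function of her own bid and the winner's payment depends on the top two bids. The most exposed such rule is the silent war of attrition, in which each bidder pays the smaller of her own bid and the highest rival bid. Values there are independent, so all these rules earn the same revenue and an honest seller gains nothing from exposure. With affiliated signals she can gain. Is the war of attrition then the payment-ordered format that she prefers?

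This note answers the question in the symmetric model of \citet{MilgromWeber1982}. The maintained assumptions are risk neutrality, smoothness, and a strict version of the condition under which \citet{KrishnaMorgan1997} obtain an increasing equilibrium. Payments are nonnegative and the highest signal wins. In the rank-local class, with any number of bidders, the war of attrition maximizes revenue if and only if one hazard-rate inequality holds. It maximizes exposure if and only if a second one holds (Theorem~\ref{thm:RL}). In smooth conditionally independent models with finitely many strictly ordered states, both inequalities hold once there are enough bidders.

With two bidders, Theorems~\ref{thm:bench}, \ref{thm:RL}, and~\ref{thm:two} settle four classes. Call a rule \emph{monotone} if raising a bid never lowers that bidder's payment. The \emph{cross-ratio} $\theta(t)$ is the hazard rate of the rival's signal at $t$ given that one's own signal equals $t$, divided by the same hazard rate given that one's own signal exceeds $t$. The winner's \emph{lead} is the distance between the two signals, on a scale that makes the lower signal exponential.
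\begin{center}
\begin{tabular}{ll}
\hline
Payment-ordered class & The war of attrition maximizes revenue\\
\hline
Rank local and monotone & always\\
Rank local & iff $\theta$ is nonincreasing\\
Monotone & iff the lead is stochastically nonincreasing in the lower signal\\
No further restriction & iff the lead is independent of the lower signal\\
\hline
\end{tabular}
\end{center}
The conditions separate models that look alike. With private values on the unit square and density proportional to $1+xy$, the war of attrition is the unique rank-local revenue maximizer. With density proportional to $1+x^2y^2$, another rank-local auction earns more and exposes losers less. The last condition in the table is the lack-of-memory property of \citet{MarshallOlkin1967}, in the form studied by \citet{BlockBasu1974}. It holds under the dependence model of \citet{Clayton1978}.

The closest result is that of \citet{KrishnaMorgan1997}, who rank the war of attrition above the first-price, second-price, and all-pay auctions. The theorems below determine when that ranking extends to a whole class of formats, and show that their conditions alone do not ensure it. \citet{Lopomo1998} proves optimality of the English auction within a different class, that of simple sequential auctions. When transfers are unrestricted, correlation can permit full or nearly full surplus extraction \citep{CremerMcLean1988,McAfeeReny1992}. Payment rules for a fixed allocation have also been optimized for ambiguity-averse bidders \citep{BaikHwang2021} and for revenue variance \citep{BojkoEtAl2024}. The rank-local class and the idea of a dual tail function are taken from \citet{Odahara2026}. The cross-ratio is due to \citet{Clayton1978} and \citet{Oakes1989}.

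\section{Affiliation and the monotone benchmark}

There are $n\ge2$ risk-neutral bidders with exchangeable signals in $I=[0,\omega)$, where $\omega\le\infty$. Let $X$ be a designated bidder's signal and $Y$ the highest rival signal. Her expected value given $X=x$ and $Y=y$ is $v(x,y)$; private values are the case $v(x,y)=x$. Let $F$ and $f$ be the distribution and density of $X$, with $\bar F=1-F$. Given $X=x$, let $Y$ have density $g(y|x)$, survival function $\bar G(y|x)$, and hazard rate $\lambda(y|x)=g(y|x)/\bar G(y|x)$. Put
\[
h(x,y)=f(x)g(y|x),\qquad
\sigma(x,y)=\partial_x\log g(y|x),\qquad
\varphi(x,y)=v(x,y)\lambda(y|x),
\]
and $\beta(x)=\int_0^x\varphi(t,t)\dd t$. The following assumptions hold throughout.
\begin{enumerate}[label=(A\arabic*)]
\item The density $f$ is positive and continuously differentiable on $I$. The density $g$ is continuous on $I^2$ and positive for $y>0$, and $\int_Ih(x,y)\dd x$ is finite and continuous in $y$. The score $\sigma$ is continuous and bounded on $[0,a]\times(0,\omega)$ for each $a<\omega$. The value $v$ is continuous and nonnegative, with $v(t,t)>0$ for $t>0$. Both $\E[v(X,Y)]$ and $\E[\beta(X)]$ are finite.
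\item $\sigma(x,y)$ is nondecreasing in $y$.
\item $\partial_x\varphi$ is continuous and positive on $(0,\omega)^2$.
\end{enumerate}
Assumption (A2) is affiliation of $X$ and $Y$, and (A3) is the strict form of the Krishna--Morgan condition. By (A2),
\begin{equation}
-\partial_x\log\lambda(y|x)=\E[\sigma(x,Y)\mid X=x,\,Y>y]-\sigma(x,y)\ge0.
\label{eq:hazard}
\end{equation}
Hence $\bar G(y|x)$ is nondecreasing in $x$, and by (A3) so is $v(x,y)$. Define
\[
D(t)=\bar G(t|t),\qquad J(t)=\Pr(X>t,\,Y>t),\qquad K(x,y)=\int_x^\omega h(s,y)\dd s.
\]
The hazard rate of $Y$ at $t$ given $X>t$, and the cross-ratio, are
\begin{equation}
\lambda_>(t)=\frac{K(t,t)}{J(t)}=\E[\lambda(t|X)\mid X>t,\,Y>t],
\qquad
\theta(t)=\frac{\lambda(t|t)}{\lambda_>(t)}\ge1.
\label{eq:theta}
\end{equation}
The density of $X\wedge Y:=\min\{X,Y\}$ is $-J'=fD+J\lambda_>$.

An auction $M$ is symmetric and awards the object to the highest report. Reports are labeled by the types that make them in a symmetric strictly increasing equilibrium. A bidder who reports $z$ against highest rival report $y$ pays $b(z,y)$ in expectation, where $b$ is measurable. This form is unrestricted for $n=2$ and covers all rank-local rules for larger $n$. Ties have probability zero and are ignored. Equilibrium means that $z=x$ maximizes
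\[
\Pi(x,z)=\int_0^zv(x,y)g(y|x)\dd y-P(z|x),
\qquad P(z|x)=\int_Ib(z,y)g(y|x)\dd y.
\]

The auction is \emph{admissible} if $b\ge0$, type $0$ earns zero, and $b(x,y)\ge b(y,x)$ for $x>y$. It is \emph{monotone} if $b(z,y)$ is nondecreasing in $z$. The rank-local class $\RL$ consists of the admissible auctions with $b(z,y)=\ell(z)$ for $z<y$, for some nondecreasing fee $\ell$. Revenue per bidder is $R(M)=\E[b(X,Y)]$. The experiment of \citet{Odahara2026} forces a loss and leaves the distribution of $X$ unchanged, so exposure on $\RL$ is
\[
\TLE(M)=\int_I\ell\dd F=\int_I\bar F\dd\ell.
\]
Stieltjes measures always refer to right-continuous versions, extended by zero to the left of the origin.

The silent war of attrition, $\WOA$, has $b(z,y)=\beta(z\wedge y)$. For this rule,
\begin{equation}
\partial_z\Pi(x,z)=\bar G(z|x)\,[\varphi(x,z)-\varphi(z,z)],
\label{eq:woaIC}
\end{equation}
which has the sign of $x-z$. It is therefore a monotone member of $\RL$, with $R(\WOA)=\int J\dd\beta$.

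The first lemma is the envelope formula behind the linkage principle, proved here without smoothness of payments.

\begin{lemma}[Interim payments]\label{lem:env}
In every admissible auction, revenue is finite, $p(x):=P(x|x)$ is locally Lipschitz on $I$, $p(0)=0$, and
\begin{equation}
p'(x)=D(x)\beta'(x)+\int_Ib(x,y)\sigma(x,y)g(y|x)\dd y
\quad\text{almost everywhere.}
\label{eq:env}
\end{equation}
If the auction is also monotone, then for every measurable $w\ge0$,
\begin{equation}
\int_I\int_Iw(t)g(y|t)\,b(\mathrm dt,y)\dd y=\int_IwD\dd\beta.
\label{eq:marginal}
\end{equation}
\end{lemma}

\begin{proof}
Type $0$ never wins and earns zero, so $b(0,y)=0$ for almost every $y$. Every type can thus secure zero, which gives $p(x)\le\int_0^xv(x,y)g(y|x)\dd y$. Hence revenue is finite and $p$ is locally bounded. For $x,z\in[0,a]$, a bound $|\sigma|\le C$ gives
\[
|P(x|z)-p(x)|\le(e^{C|z-x|}-1)p(x).
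\]
Since type $z$ does not prefer report $x$,
\[
p(z)-P(x|z)-\int_x^zv(z,y)g(y|z)\dd y\le0.
\]
These inequalities hold for both orders of $x$ and $z$, so $p$ is Lipschitz on $[0,a]$. The left side of the second vanishes at $z=x$. Its $z$-derivative there is therefore zero whenever $x>0$ and $p'(x)$ exists. This is \eqref{eq:env}, because $v(x,x)g(x|x)=D(x)\beta'(x)$.

For monotone $b$, integration by parts in the own report gives
\begin{equation}
\int_Ib(x+,y)g(y|x)\dd y
=\int_I\int_{[0,x]}g(y|t)\,b(\mathrm dt,y)\dd y
+\int_0^x\!\int_Ib(t,y)\sigma(t,y)g(y|t)\dd y\dd t.
\label{eq:parts}
\end{equation}
The left side is $\lim_{z\downarrow x}P(z|x)=p(x)$. Comparison with \eqref{eq:env} proves \eqref{eq:marginal} for $w=\one_{[0,x]}$, and hence for all $w$.
\end{proof}

When both rank locality and monotonicity are imposed, the usual linkage argument applies type by type. It shows how much revenue exposure can buy.

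\begin{theorem}[Monotone benchmark]\label{thm:bench}
Let $n\ge2$. For every monotone $M\in\RL$, there is a measurable $\alpha:I\to[0,1]$ such that
\[
\TLE(M)=\int_I\bar F\alpha\dd\beta,
\qquad
R(M)\le R(\mathrm{Vickrey})+\int_IJ\Bigl(1-\frac1\theta\Bigr)\alpha\dd\beta.
\]
For every such $\alpha$, some monotone auction in $\RL$ has this exposure and attains this bound. In particular, the war of attrition maximizes both revenue and exposure among monotone members of $\RL$.
\end{theorem}

\begin{proof}
On $\{t<y\}$, the measure $b(\mathrm dt,y)$ is $\mathrm d\ell(t)$. Equation~\eqref{eq:marginal} therefore reads $D\dd\ell+\nu=D\dd\beta$, where $\nu\ge0$ is the contribution of $\{y\le t\}$. Thus $\mathrm d\ell=\alpha\dd\beta$ with $0\le\alpha\le1$, and $\nu=(1-\alpha)D\dd\beta$.

By Tonelli's theorem, $R(M)=\iint K(t,y)\,b(\mathrm dt,y)\dd y$. The region $\{t<y\}$ contributes $\int J\dd\ell$. By (A2), $K(t,y)/g(y|t)$ is nondecreasing in $y$, so the other region contributes at most
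\[
\int_I\frac{K(t,t)}{g(t|t)}\,\nu(\mathrm dt)=\int_I\frac J\theta(1-\alpha)\dd\beta.
\]
Equality holds for
\[
b(z,y)=\int_0^{z\wedge y}\alpha\dd\beta+(1-\alpha(y))\,v(y,y)\one\{y<z\}.
\]
For this rule, $\partial_z\Pi$ is almost everywhere a convex combination of \eqref{eq:woaIC} and $g(z|x)[v(x,z)-v(z,z)]$, so truthful reporting is optimal. The choices $\alpha=0$ and $\alpha=1$ give the Vickrey auction and the war of attrition.
\end{proof}

The next two sections show that the optimality conclusion can fail when either restriction is removed.

\section{The rank-local class}

The class $\RL$ does not require the winner's payment to rise with her own bid. A seller can therefore postpone part of the fee. Types near $t$ pay that part only when they win narrowly, while higher types pay no such surcharge and face a larger fee. To measure the effect, let $\xi(t)\ge0$ be the value of \eqref{eq:hazard} at $x=y=t$, and define
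\begin{equation}
\Psi(t)=\xi(t)-\lambda(t|t)+\lambda_>(t),
\qquad
\Psi_0(t)=\xi(t)-\lambda(t|t)+\frac{f(t)}{\bar F(t)}.
\label{eq:psi}
\end{equation}
Both are continuous on $(0,\omega)$. The term $\xi$ is the linkage lost by moving a payment from losing states to narrow wins. The gain from postponement is $\lambda(t|t)-\lambda_>(t)$. It arises because the type whose incentives price a fee increment expects her rivals to stop sooner than do the higher types who also pay it.

Local incentive constraints will suffice for the upper bounds. The converses require auctions in which no misreport, however distant, is profitable.

\begin{lemma}[Implementable perturbations]\label{lem:pert}
Let $c:I^2\to\mathbb R$ be continuously differentiable, with $c$ and its first-argument derivative $c_1$ bounded. Suppose that, for some $0<a_0<a_1<\omega$, $c(z,y)=0$ when $z\wedge y\le a_0$ and $c_1(z,y)=0$ when $z\ge a_1$. Define
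\[
\gamma(z)=-\int_0^z\frac1{D(t)}\int_Ic_1(t,y)g(y|t)\dd y\dd t,
\qquad
b_\varepsilon(z,y)=(\beta+\varepsilon\gamma)(z\wedge y)+\varepsilon c(z,y).
\]
For all sufficiently small $|\varepsilon|$, $\beta+\varepsilon\gamma$ is increasing, $b_\varepsilon\ge0$, type $0$ pays nothing, and truthful reporting is an equilibrium. Revenue per bidder is $R(\WOA)+\varepsilon\rho(c)$, where
\begin{equation}
\rho(c)=\iint\Bigl[f(x)c(x,y)-\frac{J(x)}{D(x)}c_1(x,y)\Bigr]g(y|x)\dd y\dd x.
\label{eq:rho}
\end{equation}
\end{lemma}

\begin{proof}
The derivative $\gamma'$ is bounded and supported in $[a_0,a_1]$, where $\beta'$ is bounded away from zero. The change in payments is uniformly $O(\varepsilon)$ and vanishes unless $\beta(z\wedge y)\ge\beta(a_0)>0$. This proves the first three claims. Next,
\begin{align*}
\partial_z\Pi(x,z)&=\bar G(z|x)[\varphi(x,z)-\varphi(z,z)]-\varepsilon\Gamma(x,z),\\
\Gamma(x,z)&:=\bar G(z|x)\gamma'(z)+\int_Ic_1(z,y)g(y|x)\dd y.
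\end{align*}
The function $\Gamma$ is bounded, and it vanishes when $x=z$ or $z\notin[a_0,a_1]$. By (A1), it is locally Lipschitz in $x$, uniformly in $z$. Hence $|\Gamma(x,z)|\le C\min\{|x-z|,1\}$ for some $C$.

For $z\in[a_0,a_1]$ and every $x$, we have $\bar G(z|x)\ge\bar G(a_1|0)>0$. Moreover, $\varphi$ is increasing in $x$, and $\partial_x\varphi$ is bounded away from zero on a neighborhood of $[a_0,a_1]^2$. For these $z$, the first term of $\partial_z\Pi$ thus has absolute value at least $C'\min\{|x-z|,1\}$ for some $C'>0$. If $|\varepsilon|C<C'$, then $\partial_z\Pi(x,z)$ has the sign of $x-z$ for all $x$ and all $z>0$, so truthful reporting is globally optimal. Finally, $\E[\gamma(X\wedge Y)]=\int J\dd\gamma$ gives \eqref{eq:rho}.
\end{proof}

\begin{theorem}[Rank-local optimality]\label{thm:RL}
Let $n\ge2$ and assume \textup{(A1)--(A3)}.
\begin{enumerate}[label=\textup{(\roman*)}]
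\item The war of attrition maximizes revenue in $\RL$ if and only if $\Psi\ge0$ on $(0,\omega)$. If $\Psi>0$ almost everywhere, every maximizer has the same payments as the war of attrition almost everywhere.
\item It maximizes exposure in $\RL$ if and only if $\Psi_0\ge0$ on $(0,\omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define an integrating factor and two dual tail functions by
\[
A(x)=\exp\int_0^x\sigma(t,t)\dd t,\qquad
\Lambda=\frac{JA}{D},\qquad
\Lambda_0=\frac{\bar FA}{D}.
\]
Equation~\eqref{eq:hazard} gives $D'(t)/D(t)=-\lambda(t|t)+\sigma(t,t)+\xi(t)$. Together with $J'=-fD-J\lambda_>$, this yields
\begin{equation}
-\Lambda'=fA+\Lambda\Psi,\qquad -\Lambda_0'=\Lambda_0\Psi_0.
\label{eq:dual}
\end{equation}

\emph{Sufficiency.} For $M\in\RL$, write $b(z,y)=\ell(z\wedge y)+s(z,y)\one\{y<z\}$. Payment ordering says that $s\ge0$. Let $S(x)=\int_0^xs(x,y)g(y|x)\dd y$. Apply the integration by parts \eqref{eq:parts} to $\ell(z\wedge y)$, and subtract the result from the integral of \eqref{eq:env}. Outside the countably many discontinuities of $\ell$,
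\[
S(x)=\int_{[0,x]}D\dd(\beta-\ell)+\int_0^x\!\int_0^ts(t,y)\sigma(t,y)g(y|t)\dd y\dd t.
\]
Replace $S$ by the right side, which is right-continuous and hence nonnegative everywhere. By (A2), as measures,
\[
\mathrm dS\le D\dd(\beta-\ell)+\sigma(x,x)S\dd x.
\]
Dividing by $A$ and integrating gives
\begin{equation}
0\le\frac{S(x)}{A(x)}\le Z(x):=\int_{[0,x]}\frac DA\dd(\beta-\ell).
\label{eq:Z}
\end{equation}
Now $J\dd(\beta-\ell)=\Lambda\dd Z$ and $\bar F\dd(\beta-\ell)=\Lambda_0\dd Z$. For each $a<\omega$, integration by parts and \eqref{eq:dual} give
\begin{align}
\int_{[0,a]}J\dd(\beta-\ell)-\int_0^aS\dd F
&=\Lambda(a)Z(a)+\int_0^a\Lambda\Psi Z\dd t+\int_0^a(AZ-S)\dd F,
\label{eq:revgap}\\
\int_{[0,a]}\bar F\dd(\beta-\ell)
&=\Lambda_0(a)Z(a)+\int_0^a\Lambda_0\Psi_0Z\dd t.
\label{eq:expgap}
\end{align}
As $a\uparrow\omega$, the left sides converge to $R(\WOA)-R(M)$ and $\TLE(\WOA)-\TLE(M)$. By \eqref{eq:Z}, every term on the right of \eqref{eq:revgap} is nonnegative if $\Psi\ge0$. The same holds for \eqref{eq:expgap} if $\Psi_0\ge0$. If $\Psi>0$ almost everywhere and $R(M)=R(\WOA)$, then $Z=0$ almost everywhere, and everywhere by right-continuity. Hence $\ell=\beta$ and $s=0$ almost everywhere.

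\emph{Necessity.} Take a smooth nonzero $c\ge0$ with compact support in $\{0<y<x<\omega\}$. For small $\varepsilon>0$, Lemma~\ref{lem:pert} gives a member of $\RL$ with fee $\beta+\varepsilon\gamma$ and winner's surcharge $\varepsilon c$. Integrate by parts in $x$, both in \eqref{eq:rho} and in $\int\bar F\dd\gamma$. Revenue changes by $\varepsilon\iint cN$ and exposure by $\varepsilon\iint cN_0$, where, by \eqref{eq:dual},
\begin{align}
N(x,y)&:=h(x,y)+\partial_x\Bigl[\frac{J(x)}{D(x)}g(y|x)\Bigr]
=\frac{J(x)}{D(x)}g(y|x)\bigl[\sigma(x,y)-\sigma(x,x)-\Psi(x)\bigr],
\label{eq:N}\\
N_0(x,y)&:=\partial_x\Bigl[\frac{\bar F(x)}{D(x)}g(y|x)\Bigr]
=\frac{\bar F(x)}{D(x)}g(y|x)\bigl[\sigma(x,y)-\sigma(x,x)-\Psi_0(x)\bigr].
\label{eq:N0}
\end{align}
If $\Psi(t)<0$, then $N>0$ near $(t,t)$, and placing the support of $c$ there raises revenue strictly. If $\Psi_0(t)<0$, the same construction raises exposure strictly.
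\end{proof}

Under independence, $A=1$ and $\Psi=0$, and $\Lambda_0=(1-F)/(1-F^{n-1})$ is the dual tail of \citet{Odahara2026}. Part (ii) then returns the exposure frontier of that paper. With two bidders, the revenue condition has a simpler form and implies the exposure condition.

\begin{corollary}[Cross-ratio dichotomy]\label{cor:cross}
Let $n=2$. The war of attrition maximizes revenue in $\RL$ if and only if $\theta$ is nonincreasing, and in that case it also maximizes exposure. Suppose instead that $\theta$ increases somewhere and that $\theta(t)\to1$ as $t\uparrow\omega$. Then some auction in $\RL$ has strictly higher revenue and strictly lower exposure. The limit condition holds whenever $\omega<\infty$ and $h$ extends to a positive continuous function on $[0,\omega]^2$.
\end{corollary}

\begin{proof}
With two bidders, $h$ is symmetric and $K(t,t)=f(t)D(t)$. Hence $\theta(t)=J(t)h(t,t)/(f(t)D(t))^2$ and $J'/J=-2\lambda_>$. Logarithmic differentiation gives
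\[
\frac{\theta'}{\theta}=-2\lambda_>+2\sigma(t,t)-2\frac{D'}D=-2\Psi.
\]
Also, $f(t)/\bar F(t)$ is the unconditional hazard rate of $Y$ at $t$. It is an average, with positive weights, of $\lambda_>(t)$ and the hazard rate given $X\le t$. The latter is at least $\lambda(t|t)=\theta(t)\lambda_>(t)$. Thus $\Psi_0\ge\Psi$, strictly wherever $\theta>1$, and the first assertion follows from Theorem~\ref{thm:RL}.

Now let $\theta'(t_0)>0$. Since $\theta\ge1$ and $\theta\to1$, the derivative $\theta'$ has a first zero $t_1\in(t_0,\omega)$, and $\theta(t_1)>1$. Hence $\Psi_0(t_1)>\Psi(t_1)=0$. For $t$ slightly below $t_1$, we have $\Psi(t)<0<\Psi_0(t)$, so $N>0>N_0$ near $(t,t)$. A perturbation supported there raises revenue and lowers exposure.

For the last assertion, $J(t)\sim h(\omega,\omega)(\omega-t)^2$ and $K(t,t)\sim h(\omega,\omega)(\omega-t)$ as $t\uparrow\omega$.
\end{proof}

Appendix~\ref{app:examples} exhibits both sides of the dichotomy. Appendix~\ref{app:many} treats many bidders.

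\section{Two bidders without rank locality}

Set $n=2$ and allow the loser's payment to depend on both reports. Define
\[
\tau(t)=-\tfrac12\log J(t),\qquad T=X\wedge Y,\qquad \Delta=|\tau(X)-\tau(Y)|.
\]
Then $\tau(T)$ is exponential with rate $2$, and $\Delta$ is the winner's lead. Let $H(u|t)$ be the continuous version of $\Pr(\Delta>u\mid T=t)$.

\begin{theorem}[General two-bidder payments]\label{thm:two}
Let $n=2$ and assume \textup{(A1)--(A3)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The war of attrition maximizes revenue among monotone admissible auctions if and only if $H(u|t)$ is nonincreasing in $t$ for every $u$.
\item It maximizes revenue among all admissible auctions if and only if $\Delta$ is independent of $T$. In that case, every admissible auction that always charges the two bidders the same amount is also optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\tau$ takes $I$ onto $[0,\infty)$, and $\tau'=fD/J$ is positive and continuously differentiable. Relabeling signals by $\tau$ preserves the assumptions, the classes of auctions, and $\theta$. We may therefore assume that
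\[
I=[0,\infty),\qquad J(t)=f(t)D(t)=K(t,t)=e^{-2t}.
\]
In these coordinates,
\[
N=h+\partial_xh,\qquad \rho(c)=\iint(c-c_1)h,\qquad H(u|t)=e^{2t}K(t+u,t).
\]
The function $K(x,y)=f(y)\bar G(x|y)$ is continuously differentiable, and
\begin{equation}
\partial_tH(u|t)=e^{2t}Q(t+u,t),\qquad Q:=2K+\partial_yK-h.
\label{eq:Q}
\end{equation}
The conditions in (i) and (ii) thus say that $Q\le0$ and $Q=0$, respectively, on $\{x\ge y>0\}$. Since $H(0|t)=1$, we always have $Q(y,y)=0$.

\emph{Necessity.} Suppose that $Q(x_0,y_0)\ne0$, where $x_0>y_0>0$. Choose disjoint compact intervals in $(0,\infty)$ around $x_0$ and $y_0$, on whose product $Q$ has constant sign. Let $\chi$ be smooth and nondecreasing, rising from $0$ to $1$ within the first interval. Let $\psi\ge0$ be smooth, nonzero, and supported in the second. Put
\[
c(x,y)=\chi(x)\psi(y)+\chi(y)\psi(x).
\]
Lemma~\ref{lem:pert} applies. Because $b_\varepsilon$ is symmetric, it is admissible for small $\varepsilon$ of either sign. Symmetry of $h$ and integration by parts give
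\[
\rho(c)=\iint\bigl[2\chi(x)\psi(y)-\chi'(x)\psi(y)-\chi(x)\psi'(y)\bigr]h\dd x\dd y
=\iint\chi'(x)\psi(y)Q(x,y)\dd x\dd y.
\]
Choosing $\varepsilon$ with the sign of $Q(x_0,y_0)$ raises revenue, which proves necessity in (ii). For (i), take $Q(x_0,y_0)>0$ and $\varepsilon>0$. Off the diagonal,
\[
\partial_zb_\varepsilon(z,y)=\one\{z<y\}\bigl[\beta'(z)+\varepsilon\gamma'(z)+\varepsilon\chi(y)\psi'(z)\bigr]+\varepsilon\chi'(z)\psi(y).
\]
This is nonnegative for small $\varepsilon$, and $b_\varepsilon$ is continuous. The improving auction is therefore monotone.

\emph{Sufficiency in (i).} Suppose that $Q\le0$. Since $H(u|t)=1-\theta(t)u+o(u)$, the function $\theta$ is nondecreasing, so $\Psi\le0$. By \eqref{eq:N} and (A2), $N(y,x)\ge0$ for $x>y$. For fixed $y>0$, define
\[
w_y(x)=
\begin{cases}
h(x,y)-N(x,y),&x<y,\\
h(x,y)+N(y,x),&x\ge y.
\end{cases}
\]
The first line equals $-\partial_xh(x,y)$, and the second equals $2h(x,y)+\partial_yh(x,y)$. Using $Q(y,y)=0$, we obtain
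\[
\int_t^\infty w_y(x)\dd x=h(t,y)+Q(t,y)\one\{t\ge y\}\le h(t,y).
\]
Let $M$ be monotone and admissible. The weight $w_y$ is bounded on $[0,y]$ and nonnegative afterward, so Fubini's theorem gives
\[
\int_Ib(x,y)w_y(x)\dd x\le\int_Ih(t,y)\,b(\mathrm dt,y).
\]
Integrate over $y\le a$. By \eqref{eq:marginal}, the right side is at most $\int fD\dd\beta=R(\WOA)$. After the variable names are exchanged in its negative term, the left side is
\[
\iint_{y\le a}bh
+\iint_{y\le a,\ x>y}b(x,y)N(y,x)
-\iint_{y<x\le a}b(y,x)N(y,x).
\]
The last integral is finite because $N/h$ is bounded on its domain. By payment ordering, it is at most the middle integral. Hence $\iint_{y\le a}bh\le R(\WOA)$ for every $a$, and $R(M)\le R(\WOA)$.

\emph{Sufficiency in (ii).} If $H(u|t)$ does not depend on $t$, differentiation in $u$ and symmetry give
\begin{equation}
h(x+s,y+s)=e^{-2s}h(x,y),\qquad s\ge0.
\label{eq:LM}
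\end{equation}
Differentiating in $s$ shows that $N(x,y)=-N(y,x)$. In particular, $\Psi=0$, and again $N(y,x)\ge0$ for $x>y$. The ratio $N/h$ is antisymmetric, invariant under diagonal shifts, and bounded on $\{x\le1\}$. It is therefore bounded everywhere.

For an admissible $M$, put $q=fp$. Equation~\eqref{eq:env} becomes
\[
q'(x)=J(x)\beta'(x)-q(x)+\int_Ib(x,y)N(x,y)\dd y.
\]
Each term on the right is integrable, so $q$ has a limit at infinity. That limit is zero because $q$ is integrable. Since $q(0)=0$, integration gives
\[
R(\WOA)-R(M)=-\iint bN=\iint_{x>y}\bigl[b(x,y)-b(y,x)\bigr]N(y,x)\dd x\dd y\ge0.
\]
The right side vanishes when $b$ is symmetric.
\end{proof}

Equation~\eqref{eq:LM} is the density form of bivariate lack of memory, and it conversely implies that $\Delta$ is independent of $T$. The proof also shows that the two restrictions lead to opposite conditions. Optimality among rank-local rules requires $\theta$ to be nonincreasing, whereas optimality among monotone rules requires it to be nondecreasing.

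\begin{corollary}[Vanishing dependence at the top]\label{cor:indep}
Let $n=2$ and suppose that $\theta(t)\to1$ as $t\uparrow\omega$. The war of attrition maximizes revenue among monotone admissible auctions if and only if the signals are independent.
\end{corollary}

\begin{proof}
Under independence, \eqref{eq:env} is revenue equivalence. Conversely, optimality makes $\theta$ nondecreasing, so $\theta=1$ throughout. By \eqref{eq:hazard} and \eqref{eq:theta}, $\lambda(t|x)$ is then constant in $x\ge t$ for every $t$. Hence $g(y|x)$ is constant in $x\ge y$, and $\sigma(x,y)=0$ for $y<x$. For $x>0$, the function $\sigma(x,\cdot)$ is nondecreasing and has mean zero under $g(\cdot|x)$. It must vanish identically.
\end{proof}

\section{Implications}

A highly exposed format need not indicate a dishonest seller. With two bidders and a strictly negative $\theta'$, an honest revenue maximizer who is confined to $\RL$ chooses the war of attrition, and no rule in that class is more exposed. The same holds with enough bidders in the models of Appendix~\ref{app:many}. In the second case of Corollary~\ref{cor:cross}, by contrast, exposure can be reduced from its war-of-attrition level while revenue rises.

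The distinction turns on how dependence changes across signal levels. The level of $\theta$ determines what the war of attrition gains over the Vickrey auction in Theorem~\ref{thm:bench}. With two bidders, its slope determines whether a rank-local rule can gain more.

The results hold the allocation fixed and exclude reserve prices. The improving auctions are small perturbations that depend on the signal distribution, and the optimal auction is not identified when the conditions fail. Rules that are not rank local are treated only for two bidders.

\appendix
\bigskip
\begin{center}
{\Large\bfseries Technical Appendix}
\end{center}
\section{Additional results}

\subsection{Three two-bidder examples}\label{app:examples}

Take private values on $[0,1)$ and $h(x,y)\propto1+u(x)u(y)$, where $u(x)=x$ or $u(x)=x^2$. Let $m(t)=(1-t)^{-1}\int_t^1u(s)\dd s$. Then
\[
\varphi(x,y)=\frac{1+u(x)u(y)}{1-y}\cdot\frac{x}{1+u(x)m(y)},
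\qquad
\theta=1+\Bigl(\frac{m-u}{1+um}\Bigr)^2.
\]
The density is smooth, positive, and log-supermodular on the closed square, and $\beta'(t)=O(1/(1-t))$. Thus (A1) and (A2) hold. The first factor of $\varphi$ is nondecreasing in $x$. The derivative of the second has the sign of $1+m(y)(u(x)-xu'(x))>0$, so (A3) holds as well. In the two cases, $\sqrt{\theta(t)-1}$ equals
\[
\frac{1-t}{2+t+t^2}
\qquad\text{and}\qquad
\frac{1+t-2t^2}{3+t^2+t^3+t^4}.
\]
The first has a negative derivative throughout, so the war of attrition is the unique revenue maximizer in $\RL$, up to null sets. The second increases near zero, so the second case of Corollary~\ref{cor:cross} applies. In both examples, Corollary~\ref{cor:indep} gives a monotone admissible auction that earns more than the war of attrition.

For a dependent example with lack of memory, take private values on $[0,\infty)$ and
\[
h(x,y)=k(k+1)(1+x+y)^{-k-2},\qquad k>1.
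\]
This distribution has a Clayton survival copula. Here $\lambda(y|x)=(k+1)/(1+x+y)$ and $\sigma(x,y)=(k+1)/(1+x)-(k+2)/(1+x+y)$, from which (A1)--(A3) follow. Also, $J(t)=(1+2t)^{-k}$, $\theta=1+1/k$, and
\[
H(u|t)=\Bigl(\frac{1+e^{2u/k}}2\Bigr)^{-k-1}.
\]
The war of attrition is therefore optimal among all admissible auctions. By Theorem~\ref{thm:bench}, it earns $1+1/k$ times the Vickrey revenue. Independence of $\Delta$ and $T$ is unaffected by a common relabeling of signals, so these conclusions hold for every two-bidder model with this copula that satisfies (A1)--(A3).

\subsection{Many bidders}\label{app:many}

Let a state $j\in\{1,\dots,L\}$, where $L\ge2$, have probability $\pi_j>0$. Given the state, signals are independent with distribution $F_j$ and a positive, continuously differentiable density $f_j$ on $[0,1]$. Suppose that $r_j(x)=f_j'(x)/f_j(x)$ is strictly increasing in $j$ for every $x\in[0,1]$.

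\begin{proposition}[Large auctions]\label{prop:many}
There is an $n_0$ such that $\Psi>0$ and $\Psi_0>0$ on $(0,1)$ for all $n\ge n_0$. For every such $n$ at which \textup{(A1)--(A3)} hold, the war of attrition maximizes both revenue and exposure in $\RL$. With private values and $r_L-r_1<1$, these assumptions hold for every $n$.
\end{proposition}

\begin{proof}
Let $\mu_j=f_j/(1-F_j)$. In state $j$, the hazard rate of $Y$ is $\lambda_j=\mu_j\kappa_n(F_j)$, where
\begin{equation}
\frac1{\kappa_n(u)}=\frac1{n-1}\sum_{i=0}^{n-2}u^{-i}\ge1+\frac{n-2}2(1-u).
\label{eq:kappa}
\end{equation}
The likelihood-ratio ordering makes $\mu_j$ and $F_j$, and hence $\lambda_j$, strictly decreasing in $j$ on $(0,1)$. Fix $t$, and let $w_j(x)\propto\pi_jf_j(x)(1-F_j(t)^{n-1})$ sum to one. Then $\lambda(t|x)=\sum_jw_j(x)\lambda_j(t)$, and
\[
-\partial_x\lambda(t|x)=\sum_{i<j}w_i(x)w_j(x)\,[r_j(x)-r_i(x)]\,[\lambda_i(t)-\lambda_j(t)]>0.
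\]
The ratio $w_j(x)/w_j(t)$ is at most $\max_i\{f_i(x)/f_i(t)\}/\min_i\{f_i(x)/f_i(t)\}$. Each $r_j-r_i$ with $i<j$ is positive and continuous on $[0,1]$. For $x\ge t$, every summand is therefore at most $C(t)$ times its value at $x=t$, where $C$ is bounded, does not depend on $n$, and tends to one as $t\uparrow1$. Consequently,
\[
\lambda(t|t)-\lambda(t|x)\le C(t)(x-t)\lambda(t|t)\xi(t).
\]
Let $e_j(t)$ be the mean of $X-t$ given $X>t$ and state $j$. Averaging as in \eqref{eq:theta} gives
\[
\Psi(t)\ge\xi(t)\Bigl[1-B(t)\max_j\kappa_n(F_j(t))\Bigr],
\qquad
B(t):=C(t)\max_j\mu_j(t)\max_je_j(t).
\]
The function $B$ is bounded and tends to $1/2$ as $t\uparrow1$. Since $\kappa_n\le1$, the bracket is positive on some interval $(t^*,1)$ for every $n$. By \eqref{eq:kappa}, it is also positive on $(0,t^*]$ for all large $n$. As $\xi>0$, this proves that $\Psi>0$.

Next, $f/\bar F\ge\min_j\mu_j$ and $\lambda(t|t)\le\max_j\mu_j\max_j\kappa_n(F_j)$. Positivity and smoothness of the densities give constants $C_0,c_0>0$ with
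\[
\frac{\max_j\mu_j(t)}{\min_j\mu_j(t)}\le1+C_0(1-t),
\qquad
1-F_j(t)\ge c_0(1-t).
\]
By \eqref{eq:kappa}, $\lambda(t|t)\le f(t)/\bar F(t)$ once $(n-2)c_0\ge2C_0$. Then $\Psi_0\ge\xi>0$, and Theorem~\ref{thm:RL} applies.

With private values, (A1) follows from the bounds on the densities, and (A2) follows from the likelihood-ratio ordering. Finally, $-\partial_x\log\lambda(y|x)$ is a difference of two averages of the numbers $r_j(x)$. It is below one when $r_L-r_1<1$, so $\partial_x[x\lambda(y|x)]>0$, which is (A3).
\end{proof}

\end{document}
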